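# LARGE DEVIATION PROBABILITIES OF FIXED LATTICE STATISTICS CAN BE NEXP-HARD TO ESTIMATE IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the cost of estimating the probability $P_n$ that a moving window average of finite valued i.i.d. inputs, taken over a cube of side $n$ in $\mathbf Z^d$, exceeds a threshold $\gamma$. The window function is integer valued, and $\gamma$ lies strictly between the mean and the limiting maximum. For $d=1$ the cost is polynomial in $n$. For $d\ge2$ one has $\log P_n=-n^dI(\gamma)+O(n^{d-1})$, and asymptotically efficient importance sampling schemes exist.

Our main result concerns $d\ge 3$. We construct two fixed window functions with the same explicitly known rate function. For every rational threshold in an interval, comparing their probabilities is NEXP-hard when $n$ is given in binary. Suppose that $\mathrm{NEXP}\not\subseteq\mathrm{BPEXP}$, the exponential time version of $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then, for one of the two functions, no randomized algorithm running in time polynomial in $n$ finds $\log P_n$ to within $n^{d-1-\varepsilon}$, for any $\varepsilon>0$. The exponent $d-1$ is sharp, because the large deviations approximation attains it in polynomial time.

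## 1. INTRODUCTION

Sadowsky and Bucklew (1989) ask for the best importance sampling scheme among those that can be implemented on a computer. They measure a scheme by the number $L_n$ of runs needed for a given relative precision, and they call it efficient if $L_n$ grows subexponentially. For i.i.d. sums they show that exponential twisting is the only efficient i.i.d. scheme, and they note that its $L_n$ is only of order $\sqrt n$. Bucklew, Ney and Sadowsky (1990) extend the uniqueness theorem to Markov chains. Blanchet, Leder and Glynn (2009) make $L_n$ bounded for i.i.d. sums by letting the twist depend on the state. Baldi, Frigessi and Piccioni (1993) study efficient simulation of Gibbs fields.

These results suggest that once the large deviations of a system are understood, a good enough algorithm will estimate its rare event probabilities at polynomial cost. We show that this is false in dimension three and higher, under a standard complexity hypothesis. It fails for i.i.d. inputs, a single bounded window function, a single threshold, and a rate function given by Onsager's formula. For that problem *no polynomial time method improves the error of the approximation $\log P_n\approx-n^dI(\gamma)$ by a power of $n$.* The conclusion covers state dependent and adaptive importance sampling, splitting, Markov chain Monte Carlo and deterministic computation alike.

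Earlier hardness theorems for spin systems are of two kinds. In the first, the graph or the couplings are part of the input; see Barahona (1982), Sly (2010), and Goldberg, Jerrum and McQuillan (2015). Such theorems say nothing about one fixed sequence $\{P_n\}$. In the second, the rules are fixed and translation invariant, but the question concerns perfect tilings or ground states. The closest result is that of Gottesman and Irani (2013), from whom we take the idea of encoding an instance in the size of the system. See also Aharonov and Irani (2022) and Watson and Cubitt (2022). In our language these works put the threshold at the maximum of the statistic. We know of no earlier hardness theorem for a fixed translation invariant model at an interior threshold, or at a fixed positive temperature.

The difficulty at an interior threshold is that a positive fraction of the local rules are broken. Two solutions of the encoded problem will generally have very different numbers of noisy versions, and this difference swamps the quantity being encoded. We overcome it by using only rules whose solutions are exchanged by a symmetry, and by separating the nonlinear rules with very long wires. Small patches of noise can then be counted in exactly the same way over every solution. The use of ordered phases as bits goes back to Peierls (1936) and appears in Sly's reduction. The use of extra dimensions for redundancy is in the spirit of Gács and Reif (1988).

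Section 3 gives the large deviations theorem and an efficient scheme. This material is close to what is known, and it is included to show that the main result is sharp. Section 4 contains the construction and the main result, Theorem 3. Section 5 gives consequences and open cases, among them $d=2$.

## 2. IMPORTANCE SAMPLING AND COMPLEXITY BACKGROUND

Let $f_n$ be the true density of the inputs, let $E_n$ be the event of interest, and let $f_n^*$ be a simulation density that is positive on $E_n$. One run draws $X$ from $f_n^*$ and returns $1_{E_n}(X)w_n(X)$, where $w_n=f_n/f_n^*$. This variable has mean $P_n$ and second moment

$$\eta_n=E[1_{E_n}w_n]\le P_n\max_{E_n}w_n. \tag{1}$$

Hence a 10% relative precision requires $L_n\le 100\,\eta_n/P_n^2$ runs.

We call a scheme *practical* if a single randomized algorithm, given $n$, performs a run in expected time polynomial in $n$. The requirement of a single algorithm prevents the value of $P_n$ from being built into its own estimator. A practical scheme with polynomially bounded $L_n$ estimates $P_n$ within a factor of two in polynomial time, by Chebyshev's inequality.

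NEXP and BPEXP are the classes of problems solvable in time $2^{\mathrm{poly}}$ by nondeterministic and by bounded error randomized algorithms, respectively. Our hypothesis is $\mathrm{NEXP}\not\subseteq\mathrm{BPEXP}$. Some unproved hypothesis is unavoidable: if $\mathrm P=\mathrm{NP}$, all the probabilities in this paper can be estimated in polynomial time (Stockmeyer (1985)).

We shall use one NEXP-complete problem, *succinct 3-coloring* (Papadimitriou and Yannakakis (1986)). An instance is a Boolean circuit that computes the adjacency relation of a graph whose vertices are the binary words of a given length. It is a *yes-instance* if this graph is 3-colorable, and a *no-instance* otherwise.

## 3. MOVING WINDOW SUM THRESHOLD CROSSING

### 3.1 The Lattice Simulation Problem

Let $\{X_v:v\in\mathbf Z^d\}$ be i.i.d. on a finite alphabet $A$, with positive rational probabilities. Fix a finite window $W\subset\mathbf Z^d$ containing $0$, and a function $g:A^W\to\mathbf Z$. With $Q_n=\{0,\dots,n-1\}^d$, put

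$$S_n=\sum_{v\in Q_n}g(X_{v+W}),\qquad P_n=\mathcal P(S_n\ge\gamma n^d). \tag{2}$$

For $d=1$ this is an additive functional of a finite Markov chain, and $P_n$ can even be computed exactly in polynomial time by recursion. From now on $d\ge2$. A scheme is *asymptotically efficient* if $\log L_n=o(n^d)$.

### 3.2 Large Deviations for Moving Window Sums

Let $\Lambda_n(\alpha)=\log E[e^{\alpha S_n}]$. Cut $Q_{kn}$ into $k^d$ translates of $Q_n$, and discard the terms whose window leaves its own subcube. The remaining subcube sums are independent, so

$$|\Lambda_{kn}(\alpha)-k^d\Lambda_n(\alpha)|\le C|\alpha|k^dn^{d-1}.$$

Exchanging $k$ and $n$ shows that $n^{-d}\Lambda_n(\alpha)$ is a Cauchy sequence. Its limit $\Lambda(\alpha)$ satisfies

$$|\Lambda_n(\alpha)-n^d\Lambda(\alpha)|\le C|\alpha|n^{d-1}. \tag{3}$$

The same argument gives $\max S_n=n^d\gamma_{\max}+O(n^{d-1})$ for a constant $\gamma_{\max}$. We assume that $\gamma$ is rational and that

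$$E[g(X_W)]<\gamma<\gamma_{\max}. \tag{4}$$

Define $I(\gamma)=\sup_{\alpha\ge0}\{\alpha\gamma-\Lambda(\alpha)\}$. The exponential Chebyshev bound and (3) give

$$\log P_n\le-n^dI(\gamma)+O(n^{d-1}).$$

Here we use that the supremum is attained in a bounded interval $[0,\bar\alpha]$. This follows from $\Lambda_n(\alpha)\ge\alpha\max S_n-Cn^d$.

For the lower bound, let $b_0$ bound the change in $S_n$ caused by changing one input, and put $s_n=\gamma n^d+b_0+1$. Convexity gives $\Lambda_n'(\alpha)\ge\Lambda_n(\alpha)/\alpha$. After enlarging $\bar\alpha$, for large $n$ there is therefore an $\alpha_n\in[0,\bar\alpha]$ with $\Lambda_n'(\alpha_n)=s_n$. Let $\mu$ be the twisted law, with density $e^{\alpha_nS_n-\Lambda_n(\alpha_n)}f_n$. Under $\mu$ the sum has mean $s_n$ and is $O(n^d)$. Hence each of the events $\{S_n\ge s_n-1\}$ and $\{S_n\le s_n+1\}$ has probability at least $cn^{-d}$.

Draw $X$ and $X'$ independently from $\mu$. Let $X^{(i)}$ take its first $i$ inputs, in lexicographic order, from $X'$ and the rest from $X$. With probability at least $c^2n^{-2d}$, some $i$ has $|S_n(X^{(i)})-s_n|\le b_0+1$.

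For a given $i$, only $O(n^{d-1})$ windows meet both groups of inputs. Thus $\mu$ is within a factor $e^{O(n^{d-1})}$ of a product measure across the two groups. It is then also within such a factor of the product of its own two marginals, which is the law of $X^{(i)}$. Summing over $i$, we obtain

$$\mu(\gamma n^d\le S_n\le\gamma n^d+2b_0+2)\ge e^{-O(n^{d-1})}.$$

Undoing the twist gives $\log P_n\ge\Lambda_n(\alpha_n)-\alpha_n\gamma n^d-O(n^{d-1})$. With (3), this proves the following form of the classical theorem for fields (cf. Föllmer and Orey (1988)).

**Theorem 1:** Assume $d\ge2$ and (4). Then $\log P_n=-n^dI(\gamma)+O(n^{d-1})$.

### 3.3 The Asymptotics of the Lattice Simulation Problem

Cut the lattice into blocks of side $b=\lfloor(\log n)^{1/d}\rfloor$. Let $\tilde S_n$ consist of the terms of (2) whose window lies in one block, so that $|S_n-\tilde S_n|=O(n^d/b)$. The law twisted by $e^{\alpha\tilde S_n}$ is a product over blocks, and each block has polynomially many configurations. It can therefore be normalized and sampled in polynomial time.

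Choose $e^\alpha$ from the multiples of $1/n$ in $[1,e^{\bar\alpha}]$ so as to minimize $\log E[e^{\alpha\tilde S_n}]-\alpha\gamma n^d$. By (3), the weight on $E_n$ is at most $\exp(-n^dI(\gamma)+O(n^d/b))$. Now (1) and Theorem 1 give the next result.

**Theorem 2:** Assume $d\ge2$ and (4). There is a practical scheme with $\log L_n=O(n^d/(\log n)^{1/d})$. In particular, it is asymptotically efficient.

## 4. A HARD EXAMPLE

Fix $d\ge3$. We first encode a coloring instance in an integer $m$. We then express the encoding by local requirements on a cube of side $m$, and count the configurations that break a small fraction of them. Finally we put the statistic in the form (2), with $n=m+4$. Throughout, $m$ is large, and no constant depends on the instance.

### 4.1 Encoding an Instance in the Side Length

Let $m$ be even, and call $0,\dots,m-1$ *positions*. For $0\le a<m/2$ and bits $t,b$, a *forward move* goes from $a+tm/2$ to $2a+b$. It reads $t$ and writes $b$. The reverse of this is a *backward move*, which reads $b$ and writes $t$.

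A *coloring* gives each position one of three colors. A *walker* is a nondeterministic finite automaton with a start state and a reject state. In each step it sees the color of its position, and it either stays or moves. The bit written and the next state may depend on the bit read. A run may start at any position.

**Lemma 1:** There is a walker with the following property. For each $\delta\in(0,1)$, a polynomial time algorithm maps an instance to an even integer $m$, written in binary and exceeding any prescribed constant, such that:

(a) for a yes-instance, some coloring admits no rejecting run;

(b) for a no-instance, for every coloring and every set $B$ of fewer than $m^{1-\delta}$ positions, there is a rejecting run that avoids $B$.

**Proof:** Let $u$ be an odd integer whose $\nu$ binary digits, read from the least significant one, form a self-delimiting description of the circuit. We take $m=2^ku$, with $k$ chosen below.

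*The tape.* Much as in Moore (1990), the moves simulate a Turing tape. For $0\le i\le j\le k$, a word $w\in\{0,1\}^j$, and an integer $0\le a<M=m/2^j$, define the position

$$[w,a]_i=m\,(0.w_{i+1}\dots w_j)_2+2^ia+(w_1\dots w_i)_2 .$$

Given $i$ and $j$, every position has exactly one such representation. If $i<j$, a forward move reads $w_{i+1}$, overwrites it, and increases $i$ by one. If $i>0$, a backward move reads $w_i$, overwrites it, and decreases $i$. Neither changes $a$. Thus $w$ is a tape of $j$ cells and $i$ is the head. We call $a$ the *register*.

For $j<k$ and $a<M/2$, substitution gives

$$[w,2a+b]_i=[bw,a]_{i+1},\qquad [w,a+tM/2]_i=[wt,a]_i . \tag{5}$$

The walker starts at some $c=[\emptyset,c]_0$. It moves forward and overwrites a bounded number of cells to create a work area with end markers, coding work symbols by blocks of bits. It can run any Turing machine inside this area. By (5), it can also do the following.

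- It can enlarge the area to the right. This reduces the register modulo the new $M$.
- It can read or flip the parity of the register, which is the cell just left of the area.
- It can shift $bw$ to $wb$, or back. This applies to the register the permutation $U(2a+b)=a+bM/2$, or its inverse.

*First phase: reading $u$.* If $a$ has parity $b$, then $a=b(1-M)+2U(a)$. Hence the parities of $a,U(a),U^2(a),\dots$ are the successive digits of the 2-adic integer $a/(1-M)$. Apply this to the two register values that differ only in their last bit, and subtract. The result is

$$\frac1{1-M}\equiv1+2^{k-j}u\pmod{2^{2(k-j)}} .$$

If $\nu\le k-j$, its digits are a one, a run of zeros, and then the digits of $u$.

The walker obtains digit $s$ of either expansion by applying $U$ $s$ times, reading the parity, and applying $U^{-1}$ $s$ times. It needs only $s\le2k$, and the subtraction needs one borrow bit. So it can copy $u$ into a work area of $O(\nu+\log k)$ cells. Whenever the area proves too small, it undoes any shifts, enlarges the area by one block, and begins again. Having read $u$, it enlarges the area enough for the second phase.

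This phase is deterministic and ignores the colors. The area never exceeds $J=\mathrm{poly}(\nu)+O(\log k)$ cells. We require $k\ge J+\nu+1$.

*Second phase: testing an edge.* The length $j$ and the register $a$ now stay fixed. For a vertex $v$, let $w(v)$ be the work area holding $u$ and $v$, followed by blanks. The walker guesses $v$ and notes the color of $[w(v),a]_0$. It then guesses $v'$, and halts unless the circuit says that $v'$ is adjacent to $v$. It erases everything except $u$ and $v'$. It rejects if $[w(v'),a]_0$ has the noted color.

The binary expansion of $[w(v),a]_0/m$ begins with $w(v)$, and so determines $v$. For a yes-instance, give each such position the color of $v$ in a proper coloring of the graph. This proves (a).

For (b), consider a run from $c$. Between operations, its register is obtained from $c\bmod(m/2^j)$ by a possible parity flip and at most $2k$ applications of $U$. During an operation, a bounded number of register bits lie on the tape. Therefore $c$ is determined by any position that the run visits, together with $O(J+\log k)$ further bits. These specify $j$, $i$, the number of shifts, the flip, the displaced bits, and $\lfloor2^jc/m\rfloor$.

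Choose $k=\mathrm{poly}(\nu)$ so large that this number of bits is at most $\delta k$. Then each position can be visited from at most $m^\delta$ starting points. If $|B|<m^{1-\delta}$, there is a start from which no run visits $B$. For this start, the colors of the positions $[w(v),a]_0$ define a 3-coloring of the graph. For a no-instance it is improper, so some run rejects. ∎

We turn Lemma 1 into a system of constraints. At each position $c$ place a bit vector $x(c)$ of fixed length. It consists of two *constant bits*, a color, and one *flag* for each state of the walker. Introduce also a *switch bit* $\kappa$. The constraint at $c$ says:

- the constant bits of $x(c)$ are $0$ and $1$, and its color is valid;
- its start flag is at least $\kappa$, and its reject flag is $0$;
- flags propagate along every permitted step of the walker that stays at $c$, moves forward into $c$, or moves backward out of $c$.

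This is one fixed Boolean relation

$$\mathcal R\big(x(c),\ x(\lfloor c/2\rfloor),\ x(\lfloor c/2\rfloor+m/2),\ c\bmod2,\ \kappa\big). \tag{6}$$

If $\kappa=0$, all $m$ constraints can be satisfied with no flag raised. If $\kappa=1$, they can all be satisfied for a yes-instance by flagging the reachable pairs of state and position. If $\kappa=1$ and we have a no-instance, at least $m^{1-\delta}$ of them fail. Otherwise Lemma 1(b) gives a rejecting run that avoids the failures, and flags propagate along it to the reject state.

A *clause* is the requirement that exactly one of three bits equal $1$. Every Boolean relation can be expressed as a conjunction of clauses, if auxiliary variables and repeated variables are allowed (Schaefer (1978)). Fix such a formula $\Psi$ for $\mathcal R$.

### 4.2 The Wiring

Consider the square $0\le y,z<m$. Each site carries $r$ bits, one on each of $r$ *tracks*. A track has a *step* in $\mathbf Z^2$. Its bits at two sites that differ by this step are joined by an edge, so the track splits into paths called *wires*. A *tie* is an edge between two tracks at the same site. Every edge requires its two bits to be equal, with the one exception in item 6.

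1. Each bit of $x$ has a *column track*, with step $(0,1)$. The columns at $y=a$ store $x(a)$.

2. Each variable of $\Psi$ has a *row track*, with step $(1,0)$. The rows at $z=c$ store the variables of the copy of $\Psi$ that expresses (6) at $c$.

3. Each bit of the first three arguments of (6) has a *connector track*. The steps for the three arguments are $(1,-1)$, $(1,-2)$ and $(-1,2)$. The last site of every connector wire is tied to the corresponding column track. Its first site is tied to the corresponding row track if that site has $y=0$ (first two kinds) or $y=m-1$ (third kind). The wires so tied at height $z=c$ end at $y=c$, $y=\lfloor c/2\rfloor$ and $y=\lfloor c/2\rfloor+m/2$, respectively. The other connector wires hang from a column and impose no restriction.

4. The fourth argument has a connector with step $(1,-2)$, tied to its row track at $y=0$. The last site of a wire is tied to the column of the constant bit $0$ if it has $z=0$, and to that of the constant bit $1$ otherwise. The wire from $(0,c)$ ends at height $c\bmod2$, so it carries the parity of $c$.

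5. Each clause of $\Psi$ has three *arm tracks*, with step $(1,0)$. At $y=m-1$ each arm is tied to the row of its variable. At $y=0$ the clause is imposed on the three arm bits.

6. At $y=0$, a *switch tie* joins the row of $\kappa$ to the row holding the constant bit $1$ of $x(c)$. It requires equality in the *plus system* and inequality in the *minus system*.

If $d>3$, take $m^{d-3}$ disjoint copies of this square, indexed by $d-3$ further coordinates. Let $G$ be the resulting graph of bits and edges. It has bounded degree. Every component contains a row or a column, so there are $O(m^{d-2})$ components.

**Lemma 2:** All requirements of the minus system can be met. For a yes-instance the same is true of the plus system. For a no-instance, every assignment breaks at least $c_0m^{d-2-\delta}$ requirements of the plus system, where $c_0>0$ is a constant.

**Proof:** For the first two statements, copy a solution of (6) and its auxiliary variables along the wires.

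For the third, consider one square, and read $x(a)$ from the columns at $(a,0)$. Call $c$ *spoiled* if a requirement fails in the rows, arms, clauses or switch tie at height $c$, in the connectors attached to these rows (ties included), or in the columns that these connectors reach. Each failure spoils a bounded number of positions.

If $c$ is unspoiled, the constant bits of $x(c)$ are correct. If $\lfloor c/2\rfloor$ is also unspoiled, the rows at height $c$ hold the true parity of $c$ and $\kappa=1$. Then (6) holds at $c$. Since (6) fails at least $m^{1-\delta}$ times, each square has at least $c_0m^{1-\delta}$ failures. ∎

### 4.3 Counting Noisy Configurations

Stack $m$ *layers*, each a copy of $G$ with its clauses. Join corresponding bits in consecutive layers by *vertical* edges that require equality. A *configuration* assigns all the $rm^d$ bits of this cube. A *defect* is an edge or clause whose requirement fails. Let $H^\pm$ be the number of defects in the two systems, and let

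$$N^\pm(h)=\#\{\sigma:H^\pm(\sigma)\le h\}.$$

**Lemma 3:** There is a constant $\theta_0\in(0,1)$, independent of $\delta$, and for each $m$ a nondecreasing function $F$, with the following properties. Fix $0<\theta<\theta_0$, and let $0\le j\le h\le2\theta m^d$. Then

$$F(h)\le N^-(h)\le e^{O(m^{d-2})}F(h), \tag{7}$$

$$F(h)\le m^{O(j+m)}F(h-j). \tag{8}$$

For a yes-instance, $N^+$ also satisfies (7). For a no-instance,

$$N^+(h)\le\exp\big(-c_0m^{d-1-\delta}+O(m^{d-2})\big)F(h). \tag{9}$$

**Proof:** *Clusters.* The three arm bits of a clause at one site form one *cell*. Every other bit is a cell by itself. Two cells are adjacent if an edge joins them. For each clause of $G$, the $m$ cells on which it is imposed, one in each layer, form a *clause line*.

The *halo* of a defect is the set of cells within distance one of its own cells. Group the defects into *pieces* by chains of overlapping halos. The *range* of a piece is the interval of layers met by its halos. Its *support* is the union of its halos together with, for each clause line met by this union, all cells of that line in the range. Now group the pieces into *clusters* by chains of overlapping supports. The support and range of a cluster are the unions of those of its pieces. Its *size* is its number of defects.

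Supports are connected, and adding the line cells at most doubles the number of cells of a piece. If the halos meet one line, this holds because they contain a cell in every layer of the range. If they meet several lines, they run the full length of the arms behind each one, and so contain at least $m$ cells for each line. Thus the size of a cluster and the number of cells in its support agree up to constant factors.

Call a cluster *small* if its support has fewer than $m$ cells. A small cluster $K$ has these properties.

- Its range omits some layer. Consequently at least one end layer of the range contains no cell of a defect of $K$.
- Every component of $G$ has a vertex over which $K$ has no vertical edge.
- If its support meets a clause line, it lies in the arms of that clause and does not reach $y=m-1$. It also contains the line over the whole range of $K$, because distinct pieces can be linked only through cells of the line.

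*Removing a small cluster.* Consider the 4-cycle formed by an edge of $G$ in two consecutive layers and two vertical edges. In either system, an even number of its edges fail. Those that fail belong to one piece. So $K$ contains an even number of the edges of each such cycle.

Choose a layer $\ell_0$ outside the range of $K$. Let $\varphi_K(v,\ell)$ be the parity of the number of vertical edges of $K$ over $v$ between layers $\ell_0$ and $\ell$. By induction on $|\ell-\ell_0|$, the function $\varphi_K$ changes across an edge exactly when that edge is in $K$. In a layer containing no horizontal edge of $K$, it is constant on the components of $G$, and hence zero by the second property. In particular, $\varphi_K$ does not depend on $\ell_0$. On clause lines it vanishes outside the support of $K$.

Let $K$ be a small cluster of $\sigma$. We claim that the defects of $\sigma+\varphi_K$ (mod 2) are exactly the defects of $\sigma$ outside $K$. This is clear for edges, and for clauses outside the support.

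Suppose that the support meets a clause line. Every defect of $\sigma$ on that line within the range belongs to $K$. So in $\sigma+\varphi_K$ the triple of bits on the line is constant over the range. It equals its value in the defect-free end layer, where $\varphi_K=0$ and the clause holds. This proves the claim. We call this triple, which is $100$, $010$ or $001$, the *rest value* of $K$.

*Inserting a small cluster.* Define the *shape* of $K$ as follows. If its support meets no clause line, the shape is $K$ itself, as a set of defect locations. Otherwise, permute the three arms cyclically so that the rest value becomes $100$, and take the image of $K$. The support and the size are unchanged. We consider all shapes that occur in either system.

Take a shape, and a configuration $\tau$ of either system whose cluster supports avoid the support of that shape. If the support meets a clause line, then $\tau$ has a constant satisfying triple on the line over the range. Permute the arms cyclically to carry $100$ to this triple, and let $K'$ be the image of the shape. If the support meets no line, let $K'$ be the shape itself. The arms and the clause are invariant under the permutation. Hence $\tau+\varphi_{K'}$ has the clusters of $\tau$ and exactly one more, $K'$, which has the given shape.

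Let $F(h)$ be the number of families of shapes with pairwise disjoint supports and total size at most $h$, with $F(h)=0$ for $h<0$. *This number is the same for both systems and does not refer to any solution.* If a defect-free configuration exists, different families can be inserted into it to give different configurations. Hence $N^\pm(h)\ge F(h)$ whenever the system is satisfiable.

Conversely, remove all small clusters from $\sigma$, and call the result $\tau$. The rest values can be read from $\tau$. So $\sigma$ is determined by $\tau$ and the family of removed shapes, and

$$N^\pm(h)\le\sum_{\tau\text{ with no small cluster}}F\big(h-H^\pm(\tau)\big). \tag{10}$$

*Large clusters.* Suppose that $\tau$ has $j$ defects and no small cluster. Its supports then consist of $O(j)$ cells, forming $O(j/m)$ connected sets. One cell in each set can be chosen in $m^{O(j/m)}=e^{O(j)}$ ways. Since degrees are bounded, the sets and the defects in them can then be chosen in $e^{O(j)}$ ways. The failed edges determine $\tau$ up to complementing components. The number of such $\tau$ is therefore at most

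$$\exp(C_1j+C_1m^{d-2}), \tag{11}$$

where $C_1$ depends only on the wiring and on $d$.

*The growth of $F$.* Flip one column bit in a defect-free configuration of the minus system. This produces a shape with bounded support and with size at most a constant $D$. There are at least $m^d$ such shapes, and a family of total size at most $h$ meets the supports of $O(h)$ of them.

If $\theta_0$ is small, any family counted by $F(h-D)$ can thus be enlarged by such a shape in at least $m^d/2$ ways. An enlarged family has at most $h\le2\theta m^d$ members, so it arises at most that many times. Hence

$$F(h-D)\le4\theta F(h). \tag{12}$$

Take $\theta_0$ so small that also $e^{C_1}(4\theta_0)^{1/D}\le e^{-1}$. Then (10), (11) and (12) give

$$N^\pm(h)\le e^{O(m^{d-2})}F(h)\sum_{j\ge\min H^\pm}e^{-j}.$$

This proves the upper bound in (7), for both systems. For a no-instance, Lemma 2 applies in each of the $m$ layers. So $\min H^+\ge c_0m^{d-1-\delta}$, and (9) follows.

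For (8), delete members from a family counted by $F(h)$ until its size is at most $h-j$. Every shape has size $O(m)$, so $O(j+m)$ defects are deleted. Their locations determine the deleted shapes, and they can be chosen in $m^{O(j+m)}$ ways. ∎

### 4.4 Passing to a Moving Window Sum

Let the $X_v$ be uniform on $A=\{0,1\}^r$ throughout $\mathbf Z^d$, and evaluate $H^\pm$ on the cube $[0,m)^d$. The ties and clauses sit near the faces of this cube, whereas (2) treats all sites alike. We now remove this difference.

Each of $H^\pm$ is a fixed signed sum of terms

$$\sum_v\chi_1(v_1)\cdots\chi_d(v_d)\,\xi(v). \tag{13}$$

Here $\xi(v)$ is the indicator that a requirement of one type fails at $v$. It reads inputs whose coordinates are within $2$ of those of $v$. Each $\chi_i$ is the indicator of an interval $[a,m-b)$, with fixed $a,b\in\{0,1,2\}$. Indeed, the sites at which an edge of a given track and direction begins form such a box. A face, or the set of last sites of a track, is a difference of two such boxes.

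Put $n=m+4$, and replace each $\chi=1_{[a,m-b)}$ in (13) by

$$\tilde\chi=\chi+1_{[m+2,\,m+4+a)}+1_{[-4-b,\,-2)} .$$

The function $\tilde\chi$ arises from $1_{[-2,m+2)}$ by moving a bounded number of points by $\pm n$. Moreover,

$$1_{\{i+n\}}-1_{\{i\}}=1_{[i+1,\,i+1+n)}-1_{[i,\,i+n)} .$$

So $\tilde\chi$ is an integer combination of translates of $1_{[0,n)}$, with coefficients and offsets that do not depend on $n$. The modified sum therefore has the form (2). After a change of sign, we obtain fixed window functions $g^\pm$ whose sums are

$$S_n^\pm=-(H^\pm+Y^\pm). \tag{14}$$

The variable $Y^\pm$ collects the added terms, of which there are $O(m^{d-1})$. Each is located at a site with a coordinate outside $[-2,m+2)$. It therefore reads no input in $[0,m)^d$, and so $Y^\pm$ is independent of $H^\pm$.

The two variables $Y^\pm$ have nearly the same law. To see this, complement the row track of $\kappa$ at all sites with $y\ge m$. This preserves the law of the inputs. The modified terms that read this track are as follows.

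- Its own edges. None of them joins $y=m-1$ to $y=m$, so they are unchanged.
- Its ties to the arms. These lie at $y=m-1$ and $y=-5$, and are unchanged.
- The switch ties. These lie at $y=0$ and $y=n$. At $y=n$, the plus and minus requirements are exchanged.

Only $O(m^{d-2})$ of the added switch ties lie at $y=0$. Hence $Y^+$ and $Y^-$ can be coupled so that

$$|Y^+-Y^-|=O(m^{d-2}). \tag{15}$$

Take $\gamma=-\theta$, with $0<\theta<\theta_0$. By (14),

$$P_n^\pm=2^{-rm^d}E\big[N^\pm(\theta n^d-Y^\pm)\big].$$

For large $m$, the argument of $N^\pm$ always lies in $[0,2\theta m^d]$. Under the coupling (15), inequality (8) shows that the two values of $F$ differ by a factor $\exp(O(m^{d-2}\log m))$. Lemma 3 now gives

$$\big|\log(P_n^+/P_n^-)\big|=O(n^{d-2}\log n)\quad\text{for a yes-instance}, \tag{16}$$

$$\log(P_n^+/P_n^-)\le-\tfrac12c_0\,n^{d-1-\delta}\quad\text{for a no-instance}. \tag{17}$$

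### 4.5 The Main Result

It remains to identify the rate function. Up to $O(n^{d-1})$, the variable $-S_n^\pm$ counts the failed wire edges and vertical edges. A wire together with its copies in all layers is a rectangular grid. These grids are independent, they have $rm^d$ vertices in all, and their total perimeter is $O(m^{d-1})$. So the cutting argument for (3) shows that $\Lambda$ is $r$ times the corresponding function for the square lattice Ising model. By Onsager (1944), for $\alpha\ge0$ and either sign,

$$\Lambda(\alpha)=r\Big\{-\alpha+\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log\big[\cosh^2\alpha-\sinh\alpha\,(\cos s+\cos t)\big]\,ds\,dt\Big\}. \tag{18}$$

The same description gives $E[g^\pm(X_W)]=-r$ and $\gamma_{\max}=0$. So (4) holds for every $\gamma\in(-\theta_0,0)$.

**Theorem 3:** Let $d\ge3$. There are a finite alphabet, two integer valued window functions $g^+$ and $g^-$, and a number $\theta_0>0$ with the following properties. Let the inputs be i.i.d. uniform, and fix a rational $\gamma\in(-\theta_0,0)$.

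(a) Both problems satisfy (4), and they have the same rate function. Both $\log P_n^+$ and $\log P_n^-$ can be computed to within $O(n^{d-1})$ in time polynomial in $n$.

(b) There is a constant $C$ such that, for each $\varepsilon\in(0,1)$, it is NEXP-hard, given $n$ in binary, to distinguish

$$|\log(P_n^+/P_n^-)|\le Cn^{d-2}\log n\qquad\text{from}\qquad\log(P_n^+/P_n^-)\le-n^{d-1-\varepsilon}.$$

(c) Assume $\mathrm{NEXP}\not\subseteq\mathrm{BPEXP}$. Then at least one of the two problems has the following property. For no $\varepsilon>0$ is there a randomized algorithm, running in time polynomial in $n$, that finds $\log P_n$ to within $n^{d-1-\varepsilon}$ with probability at least $2/3$ for all large $n$. In particular, no practical scheme for this problem has polynomially bounded $L_n$.

**Proof:** The integrand in (18) has at worst a logarithmic singularity, at $\cos s=\cos t=1$. Numerical integration, followed by maximization over a grid in $[0,\bar\alpha]$, finds $I(\gamma)$ to within $O(1/n)$ in time polynomial in $n$. Theorem 1 then gives (a).

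Part (b) follows from Lemma 1, (16) and (17), with $\delta=\varepsilon/2$.

For (c), suppose that both problems have such algorithms. We may give them a common $\varepsilon<1$, and we may make their failure probabilities small by taking medians. Given a coloring instance, compute $n$ from the reduction in (b), with $\varepsilon/2$ in place of $\varepsilon$, and run both algorithms. They determine $\log(P_n^+/P_n^-)$ to within $2n^{d-1-\varepsilon}$, which separates the two cases for large $n$. Since $n$ has polynomially many digits, the total time is exponential in a polynomial of the instance length. Thus $\mathrm{NEXP}\subseteq\mathrm{BPEXP}$, contrary to assumption. The last statement follows from Section 2. ∎

By Theorem 2, the hard problem does have a practical, asymptotically efficient scheme. So under the hypothesis, asymptotic efficiency can be attainable when polynomial cost is unattainable by any method.

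## 5. GENERALIZATIONS

The uniform inputs are inessential. Any real input with a continuous distribution function can be quantized into $2^r$ equally likely values. Theorem 3 therefore holds for bounded window functions of i.i.d. Gaussian or Laplacian inputs.

The proof also applies to partition functions. Fix $\alpha\ge C_1+1$, and let $\Xi$ be the sum of $e^{-\alpha\cdot\text{size}}$ over all families of shapes with disjoint supports. Insertion shows that $\sum_\sigma e^{-\alpha H^\pm(\sigma)}\ge\Xi$ for a satisfiable system. Removal and (11) show that in every case

$$\sum_\sigma e^{-\alpha H^\pm(\sigma)}\le\Xi\,\exp\big(-\min H^\pm+O(m^{d-2})\big).$$

With (15), it follows that (16) and (17) hold with $E[e^{\alpha S_n^\pm}]$ in place of $P_n^\pm$. Up to a known factor, these are the partition functions of two fixed translation invariant spin systems with finite range and no hard constraints. Hence parts (b) and (c) of Theorem 3 have exact analogues for partition functions, at every sufficiently low fixed positive temperature.

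One consequence needs no complexity hypothesis. For i.i.d. sums, Bahadur and Ranga Rao (1960) determine $P_n$ up to a factor $1+o(1)$. For fields one might hope at least for an expansion

$$\log P_n=-n^dI(\gamma)+Jn^{d-1}+O(n^{d-1-\varepsilon})$$

with some constant $J$ and some $\varepsilon>0$. No such expansion holds for both $g^+$ and $g^-$. Indeed, (16) would force their constants $J$ to agree, and (17), with $\delta$ smaller than both values of $\varepsilon$, would give a contradiction.

Several questions remain open. The proof does not say which of $g^+$ and $g^-$ is hard, although we expect it to be $g^+$. Both are built for the purpose, and the theorem makes no claim about familiar statistics. The construction uses the faces of the cube, so it does not cover sums over a torus. It also leaves open whether the rate function itself can be hard to compute. Finally, it needs two dimensions for the wiring and one for the layers, so the case $d=2$ is undecided.
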